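# Sharp random-bit thresholds for recursive summation with memoryless stochastic rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding with $r$ random bits per operation computes a sum of length $n$ with a normwise error of order $\sqrt n\,u+n2^{-r}u$, where $u=2^{1-p}$, $p$ is the precision, and $nu\le1$. This bound has led to the rule $r\approx\frac12\log_2n$. We ask how far another rounding mode can lower $r$ when the number format and the algorithm stay the same. We consider all modes that see only the exact result and $r$ fresh random bits, and whose relative error is at most $cu$. For $p\ge4\log_2n$, the number of bits needed for a worst-case expected error of order $\sqrt n\,u$ is, up to $O(\log\log n)$,

$$\tfrac12\log_2n\ \text{ if } c=1,\qquad \tfrac14\log_2n\ \text{ if } 1<c<\tfrac32,\qquad \tfrac18\log_2n\ \text{ if } \tfrac32<c<2.$$

For every fixed $c\ge1$ it is $\Theta(\log n)$. The upper bounds hold for all data whenever $nu\le1$, barring underflow and overflow, and they extend to inner products. For $c>1$ they are attained by explicit modes that are not faithful. The results are asymptotic.

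**MSC classification** 65G50, 60G42, 60K37.

## 1 Introduction

Each floating-point operation replaces its exact result by a representable number. In a long sum, these small changes may accumulate or cancel. *Stochastic rounding* (SR) encourages cancellation by choosing between the two neighbors of the result at random, so that the error has mean zero. In precision $p$, the error of a sum of length $n$ is then of order $\sqrt n\,u_p$ rather than $nu_p$, where $u_p=2^{1-p}$ [3, 10].

A circuit has only finitely many random bits, say $r$, for each operation. El Arar, Fasi, Filip, and Mikaitis [4] model this by the limited-precision operator $\mathrm{SR}_{p,r}$. They prove bounds of order $\sqrt n\,u_p+nu_{p+r}$ for sums and inner products, and they recommend $r\approx\frac12\log_2n$. They later treated Horner's algorithm and pairwise summation in the same way [5]. Their recent survey [6] lists the minimum number of random bits among the directions for future work.

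Several modifications of SR are known. Fitzgibbon and Felix [7] remove the bias on average over uniformly distributed arguments. Some hardware designs take random-looking bits from the data [6, sect. 6]. Khilar [12] uses a dither that depends on the step number and bounds its error for constant increments. To our knowledge, no memoryless mode was known to improve the order of the term $nu_{p+r}$ for all data, and no lower bound covered all memoryless modes.

The term may look unavoidable. All rounding probabilities are multiples of $2^{-r}$, so some arguments are rounded with a bias of at least $2^{-r-1}$ units in the last place. However, the sign of this bias can depend on the trailing bits of the running sum. Those bits are random, and the data cannot adapt to them. The difficulty is that the rounding mode also changes their distribution, which creates a bias of higher order. We determine which order is unavoidable. It depends on the constant $c$ in the bound $cu_p$ on a single relative error, through the exponent

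$$\mu=1\ \ (c=1),\qquad \mu=2\ \ (1<c<\tfrac32),\qquad \mu=4\ \ (\tfrac32<c<2).\tag{1.1}$$

The paper proves the following about memoryless modes.

- In Section 3, we show that for large $n$ and $p\ge4\log_2n$, every mode has worst-case error $\Omega(\sqrt n\,u_p+r^{-8}nu_{p+\mu r})$. For arbitrary $c$, we obtain $\Omega(nu_{p+Br})$, where $B$ depends only on $c$.
- In Sections 4 and 5, we construct modes with error $O(\sqrt n\,u_p+r^{64}nu_{p+\mu r})$ for all sums and inner products with $nu_p\le1$.
- In Section 6, we deduce the thresholds in the abstract. The rule of [4] is optimal for faithful rounding, and it is too large by a factor of four when $\frac32<c<2$.

Some ingredients come from elsewhere. Position-dependent thresholds are used in ordered dithering [2], and Monte Carlo arithmetic [13] perturbs results beyond their two neighbors. The drift in our lower bounds is a Parrondo effect: mixing fair walks in periodic environments can produce an unfair one [9, 11]. We show that quantized probabilities force this effect. The upper bound uses Gordin's martingale approximation [8] and a comparison argument of the kind used by Armstrong and Zeitouni [1].

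## 2 Notation and definitions

### 2.1 Rounding modes

Let $\mathcal F$ be the set of binary floating-point numbers of precision $p$, including zero, with unbounded exponent range. Put $u_k=2^{1-k}$.

**Definition 2.1.** Let $r\ge1$ be an integer and let $c\ge1$. An *$(r,c)$-mode* is a map $R:\mathbb R\times\{0,1\}^r\to\mathcal F$ such that $|R(x,\omega)-x|\le cu_p|x|$ for all $x$ and $\omega$. Each operation uses a new, independent, uniformly distributed $\omega$.

A mode is *faithful* if it fixes $\mathcal F$ and sends every other number to one of its two neighbors in $\mathcal F$. Faithful modes, including $\mathrm{SR}_{p,r}$ and the variants in [7], are $(r,1)$-modes.

### 2.2 Recursive summation

For $a=(a_0,\dots,a_n)\in\mathcal F^{n+1}$, let $y=\sum_ka_k$ and

$$\widehat s_0=a_0,\qquad \widehat s_k=R(\widehat s_{k-1}+a_k,\omega_k),\qquad \widehat y=\widehat s_n.$$

We call $\widehat s_{k-1}+a_k$ the *argument* of the $k$th addition. The worst-case error is

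$$\mathcal E_n(R)=\sup_a\frac{\mathbb E|\widehat y-y|}{\|a\|_1},$$

where $a$ ranges over nonzero data requiring at most $n$ additions. Implied constants depend only on $c$ unless stated otherwise.

### 2.3 Classical tools

We use four standard facts.

- *Khintchine's inequality.* For independent uniform signs, $\mathbb E|\sum\pm x_k|\ge(\frac12\sum x_k^2)^{1/2}$.
- *Markov's polynomial inequality.* A polynomial $F$ of degree $d$ satisfies $\max|F'|\le2d^2\lambda_0^{-1}\max|F|$ on $[0,\lambda_0]$.
- *Chebyshev's estimate.* The product of the primes up to $x\ge2$ is $e^{\Theta(x)}$.
- *Ramsey's theorem.* Every two-coloring of the edges of the complete graph on six vertices has a monochromatic triangle.

## 3 Lower bounds for limited-precision rounding

Throughout this section, $R$ is an arbitrary $(r,c)$-mode, $n$ exceeds a constant depending on $c$, and $p\ge4\log_2n$. Put

$$\varepsilon=2^{-r},\qquad L=n^2,\qquad \delta=\min\Big\{1,\frac{\mathcal E_n(R)}{nu_p}\Big\},\qquad \zeta=\delta\log_2^8(2/\delta).$$

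### 3.1 Summation as a random walk

We refer to the number $1+(L+x)u_p$ as *site* $x$. In all our examples, $a_0$ is an integer site and all arguments are sites in $[-L/2,2L]$. The other summands have the form $(j+f)u_p$, where $|j|\le2L$ is an integer and $f\in[0,1)$ is a dyadic rational with denominator at most $2n$.

Such data lie in $\mathcal F$, and $\|a\|_1=1+O(1/n)$. Hence the final error $Z$, in units of $u_p$, satisfies $\mathbb E|Z|=O(n\delta)$. This remains true for random data independent of the random bits. For an integer $x$, the mode sends site $x+f$ to an integer site $x+d$ with

$$|d-f|\le c\,(1+8n^{-2}).\tag{3.1}$$

We first show that the square-root term is always present.

**Lemma 3.1.** *We have $\delta=\Omega(n^{-1/2})$.*

*Proof.* Let $M$ be a constant power of two, at least twice the number of integers $d$ that satisfy (3.1) for some $f$. Start at site $0$ and add $f_1u_p,\dots,f_nu_p$, where the $f_k$ are independent and uniform on the multiples of $1/M$ in $[0,1)$.

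Condition on all random bits and all computed partial sums. The $f_k$ remain independent, and $f_k$ is uniform on the set $A_k$ of values that lead from $\widehat s_{k-1}$ to $\widehat s_k$. Given $\widehat s_{k-1}$ and $\omega_k$, at most $M/2$ values are alone in producing their output, so $\mathbb P(|A_k|\ge2)\ge\frac12$. With conditionally independent copies $f_k'$, the Khintchine and Cauchy–Schwarz inequalities give

$$2\,\mathbb E|Z|\ge\mathbb E\Big|\sum_k(f_k-f_k')\Big|\ge\frac1{\sqrt{2n}}\sum_k\mathbb E|f_k-f_k'|=\Omega(\sqrt n).\qquad\square$$

Now fix $f$, and let $m\ge1$ be a constant integer bound on $|d|$. For $0\le x<L$, let $P_d(x)\in\varepsilon\mathbb Z$ be the probability that site $x+f$ is rounded to $x+d$. Extend $P_d$ to $\mathbb Z$ with period $L$, and define

$$T_i(x)=\sum_{d\ge i}P_d(x),\qquad b(x)=\sum_{i=1-m}^{m}T_i(x)-m,\qquad J(x)=\sum_{i=1-m}^{m}T_i(x-i)-m.$$

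Thus $b(x)=\sum_ddP_d(x)$ is the mean displacement, and $J(x)$ is the net flux across the edge $(x-1,x)$ when every site carries unit mass. Both take values in $\varepsilon\mathbb Z\cap[-m,m]$, and they have the same mean $\bar b$ over a period. A tilde denotes subtraction of the mean.

Let $U,V$ be independent and uniform on $\{0,\dots,L-1\}$. An *offset* is a variable $U+\sigma$ or $V+\sigma$, reduced modulo $L$, where $\sigma$ is a fixed integer. An offset $O_i$ and an integer *gap* $g_i\ge m$ define the random matrix

$$H_i(x,x')=\mathbf 1_{\{x'>x\}}\,T_{x'-x-g_i}(x+O_i).$$

The next lemma turns accuracy of summation into identities for these matrices.

**Lemma 3.2.** *For $k\le4$ offsets and gaps,*

$$\sum_{\pi\in S_k}\mathbb E\,(H_{\pi(1)}\cdots H_{\pi(k)}\mathbf 1)(0)=k!\prod_{i=1}^k(g_i+f)+O(\zeta).$$

*The implied constant depends on $c$ and the gaps, but not on the offsets.*

*Proof.* Let $\lambda\in[0,\lambda_0]^k$, where $\lambda_0=1/(8\max_i(g_i+m))$. Draw independent marks $I_1,I_2,\dots$, equal to $i$ with probability $\lambda_i$ and to $0$ otherwise. Define a strictly increasing walk by $X_1=1$ and

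$$X_{t+1}=\begin{cases}X_t+1,&I_t=0,\\ X_t+1+g_i+d_t,&I_t=i\ge1,\end{cases}$$

where $d_t=d$ with probability $P_d(X_t+O_i)$. We compute in two ways the mean of the number $\Lambda$ of points of $[1,n]$ that the walk visits.

Let $j=\lfloor n/(1+\sum_i\lambda_i(g_i+f))\rfloor$. A summation can simulate the first $j$ steps, by rounding site $X_t+O_{I_t}+f$ for each nonzero mark. Indeed, if $t<t'$ are consecutive times with nonzero marks $i$ and $i'$, the required summand is

$$(t'-t+g_i+O_{i'}-O_i+f)\,u_p,$$

which does not depend on the rounding errors. The summation starts at site $0$, and its first summand is $(t+O_{I_t}+f)u_p$ for the first such time $t$. The simulation is exact unless an offset is within $O(n)$ of $L$, which has probability $O(1/n)$. Hence $Z=\sum_{t\le j,\,I_t\ne0}(d_t-f)$ satisfies $\mathbb E|Z|=O(n\delta)$.

The variable $X_{j+1}-1-Z$ is a sum of $j$ independent bounded terms, and its mean is $n+O(1)$. By Lemma 3.1, $\mathbb E|X_{j+1}-n|=O(n\delta)$. The walk is strictly increasing, so $\mathbb E\Lambda=j+O(n\delta)$.

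For the second computation, fix $U,V$ and let $v(x)$ be the probability of visiting $x$. Put $H_\lambda=\sum_i\lambda_iH_i$, restricted to $[1,n]^2$. Each point is either visited or jumped over from exactly one visited point. Therefore $v(x')=1-\sum_xv(x)H_\lambda(x,x')$. Solving this system and comparing the two computations gives

$$\sum_{l\ge0}(-1)^l\Big[\frac1n\,\mathbb E\,\mathbf 1^{\mathsf T}H_\lambda^l\mathbf 1-\Big(\sum_i\lambda_i(g_i+f)\Big)^l\Big]=O(\delta)\qquad\text{on }[0,\lambda_0]^k.$$

The $l$th term is homogeneous of degree $l$ and has modulus at most $2^{1-l}$. Truncating at degree $\lceil\log_2(2/\delta)\rceil+4$ leaves a polynomial that is $O(\delta)$ on the cube. By Markov's polynomial inequality, applied once in each variable, its coefficient of $\lambda_1\cdots\lambda_k$ is $O(\zeta)$. The joint law of the $H_i$ is translation invariant, so the restriction to $[1,n]^2$ changes this coefficient by only $O(1/n)$. $\square$

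Write $H_i=\bar H_i+\tilde H_i$, where $\bar H_i=\mathbb EH_i$ is a convolution with row sum $g_i+\bar b$. If $\varphi$ is a random function that is jointly stationary with $H_i$, then

$$\tilde H_i\mathbf 1=\tilde b(\cdot+O_i),\qquad \mathbb E\,(\tilde H_i\varphi)(0)=\mathbb E\,\tilde J(O_i-g_i)\varphi(0).\tag{3.2}$$

Put $D(t)=\mathbb E\,\tilde J(U)\tilde b(U+t)$. Apply Lemma 3.2 with $k=1$, and then with $k=2$, offsets $U,U+\sigma$, and equal gaps $g\ge m$. We obtain

$$\bar b=f+O(\zeta),\qquad D(g+\sigma)+D(g-\sigma)=O(\zeta),\tag{3.3}$$

uniformly in $\sigma$. Taking first $\sigma=0$ and then $g=m$ shows that

$$D(t)=O(\zeta)\quad\text{for each fixed }t\in\mathbb Z.\tag{3.4}$$

### 3.2 Modes with $c<2$

We can now prove the lower bound that Section 5 will match.

**Theorem 3.3.** *Let $c$ and $\mu$ be as in (1.1), let $n$ be sufficiently large, and let $p\ge4\log_2n$. Every $(r,c)$-mode satisfies*

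$$\mathcal E_n(R)=\Omega\big(\sqrt n\,u_p+r^{-8}nu_{p+\mu r}\big).$$

*For $c=1$, the factor $r^{-8}$ can be omitted.*

*Proof.* Lemma 3.1 gives the first term and allows us to assume $2^r\le n$. A mode may ignore some of its bits, so we can also assume that $r$ exceeds a constant.

*Case $c=1$.* Take $f=\varepsilon/2$. By (3.1), $d\in\{0,1\}$. If $P_1(x)=0$ for some $0\le x\le n$, start at site $x$ and add $fu_p$ repeatedly. The sum stagnates, and $|Z|=nf$. Otherwise start at site $0$. Each addition then has mean error at least $\varepsilon-f=f$. In both situations $\delta=\Omega(\varepsilon)$.

In the other two cases it suffices to prove $\zeta=\Omega(\varepsilon^\mu)$. Indeed, $\zeta=O(\sqrt\delta)$ then gives $\log(2/\delta)=O(r)$, and so $\delta=\Omega(r^{-8}\varepsilon^\mu)$. Let $K_b(t)=\mathbb E\,\tilde b(U)\tilde b(U+t)$, and define $K_J$ likewise. We will choose $f\in\varepsilon(\mathbb Z+\frac12)$, so that $|b-f|\ge\varepsilon/2$ and $|J-f|\ge\varepsilon/2$ everywhere. By (3.3), either $\zeta=\Omega(\varepsilon^2)$ and we are done, or

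$$K_b(0)\ge\varepsilon^2/8,\qquad K_J(0)\ge\varepsilon^2/8.\tag{3.5}$$

*Case $1<c<\frac32$.* Take $f=(1+\varepsilon)/2$. Again $d\in\{0,1\}$, so $J(x)=b(x-1)$. By (3.4), $K_b(0)=D(-1)=O(\zeta)$, as required.

*Case $\frac32<c<2$.* Take $f=\varepsilon/2$, so that we may use $m=1$. Let $3\le\gamma\le15$ be an integer. Apply Lemma 3.2 to the offsets $U,U+\gamma$ with gap $1$ and $V,V+\gamma$ with gap $\gamma-2$. Expand each $H_i$ as $\bar H_i+\tilde H_i$. Most terms are negligible.

- The terms without tildes cancel the main term on the right up to $O(\zeta)$, by (3.3).
- A term vanishes if $U$ or $V$ occurs in exactly one tilde factor.
- If $U$ or $V$ occurs in two tilde factors and the other in none, then (3.2) expresses the term as a bounded combination of values $D(t)$ with bounded $t$. It is therefore $O(\zeta)$.
- If there are four tildes and two adjacent factors involve the same variable, averaging over that variable turns their product into a convolution. The preceding case then applies.

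There remain the eight products in which $U$ and $V$ alternate. Define

$$F_j(s)=\mathbb E\,\tilde J(U)\tilde T_j(U+s),\qquad G_i(t)=\mathbb E\,\tilde T_i(U-i)\tilde b(U+t).$$

By (3.2) and independence, the product with offsets $U+\alpha,\ V+\beta,\ U+\alpha',\ V+\beta'$, in this order, has expectation

$$\sum_{i,j\in\{0,1\}}F_j(s+i)\,G_i(t+j),\qquad s=\gamma-1+\alpha'-\alpha,\quad t=\gamma-1+\beta'-\beta.\tag{3.6}$$

The same formula holds with $U$ and $V$ interchanged. The definitions of $b$ and $J$ give

$$F_0+F_1=G_0+G_1=D,\qquad K_J(s+1)=F_0(s+1)+F_1(s),\qquad K_b(t+1)=G_0(t+1)+G_1(t).$$

By (3.4), the sum (3.6) therefore equals

$$\big(F_1(s)-F_1(s+1)\big)\big(G_1(t)-G_1(t+1)\big)+O(\zeta)=K_J(s+1)K_b(t+1)+O(\zeta).$$

Adding the eight products yields

$$\big(K_J(0)+K_J(2\gamma)\big)\big(K_b(0)+K_b(2\gamma)\big)=O(\zeta).\tag{3.7}$$

It remains to choose $\gamma$. Call a pair $\{i,j\}\subset\{1,\dots,6\}$ red if $K_J(6|i-j|)<-K_J(0)/2$, and blue if the corresponding inequality holds for $K_b$. A red triangle would give a sum of three translates of $J$ with negative variance. A blue triangle is impossible for the same reason. By Ramsey's theorem, some pair has neither color. With $\gamma=3|i-j|$, equation (3.7) gives $K_J(0)K_b(0)=O(\zeta)$, and (3.5) gives $\zeta=\Omega(\varepsilon^4)$. $\square$

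### 3.3 Modes with arbitrary $c$

With more than three candidates, the sum corresponding to (3.6) need not factor. It still forces $b$ or $J$ to satisfy a linear recurrence approximately, and this suffices for a polynomial bound.

**Theorem 3.4.** *For every $c\ge1$ there is an integer $B$ such that, for sufficiently large $n$ and $p\ge4\log_2n$, every $(r,c)$-mode satisfies $\mathcal E_n(R)=\Omega(nu_{p+Br})$.*

*Proof.* Take $m=\lceil c\rceil+2$ and $k=4m+1$. Let $M$ be the least power of two with $M\ge(2m/\varepsilon+1)^k$. For a large constant $C_1$, put

$$f=\frac{\varepsilon}{2M},\qquad \ell=\lceil C_1f^{-2}\rceil,\qquad \tau=\frac{\varepsilon}{C_1\sqrt\ell}.$$

Both $f$ and $\tau$ are bounded below by constant powers of $\varepsilon$. We are therefore done if $f<1/n$, by Lemma 3.1, or if $\zeta\ge f^2/C_1$. Assume that neither holds.

*Step 1: a four-step identity.* Let $(\mathsf P_O\varphi)(x)=\sum_dP_d(x+O)\varphi(x+d)$. Consider $\lfloor n/4\rfloor$ blocks of $l\le4$ additions, each block using an independent copy of a list of offsets $O_1,\dots,O_l$. The $j$th addition of a block rounds site $X+O_j+f$, where $X$ is the sum of all earlier displacements $d$. In units of $u_p$, its summand is $f$ plus a difference of offsets. Given the earlier blocks, the mean error of a block is

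$$\sum_{j\le l}\mathbb E\big(\mathsf P_{O_1}\cdots\mathsf P_{O_{j-1}}[b(\cdot+O_j)-f]\big)(0)+O(1/n).$$

Thus this sum is $O(\delta)$ for each $l$, and so is its fourth term. Use the offsets $U,V,U+s,V+t$. The argument also applies when any of them are replaced by independent uniform variables. Inclusion–exclusion over these replacements centers all four factors. With $\varrho(x)=\sum_dP_d(x-d)=1+J(x)-J(x+1)$, we obtain, uniformly in $s$ and $t$,

$$Q(s,t):=\sum_{i,j}\mathbb E\big[\tilde\varrho(U)\tilde P_j(U+s+i)\big]\;\mathbb E\big[\tilde P_i(V)\tilde b(V+t+i+j)\big]=O(\delta).$$

*Step 2: few frequencies.* Expand $\tilde P_d(x)=\sum_z\hat P_d(z)z^x$ over the $L$th roots of unity, and expand $\tilde\varrho$ and $\tilde b$ likewise. Then

$$Q(s,t)=\sum_{z,w}z^sw^t\sum_{i,j}\overline{\hat\varrho(z)}\hat P_j(z)\,\overline{\hat P_i(w)}\hat b(w)\,(zw)^iw^j.$$

Let $W=\lceil C_2\tau^{-4m-4}\rceil$ for a large constant $C_2$. For each $W$th root of unity $\xi$, let $\chi_\xi$ be the tent function on the unit circle with peak $1$ at $\xi$ and half-width $2\pi/W$. These functions sum to $1$, and the Fourier coefficients of each have absolute sum $1$. Define

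$$A_\xi(w)=\sum_{j,z}\chi_\xi(z)\overline{\hat\varrho(z)}\hat P_j(z)\,w^j,\qquad B_\xi(w)=\sum_{i,z}\chi_\xi(z)\overline{\hat P_i(z)}\hat b(z)\,w^i,$$

and $\nu_\xi=1/W+\sum_{d,z}\chi_\xi(z)|\hat P_d(z)|^2$. Note that $\sum_\xi\nu_\xi=O(1)$. Sum $Q$ against the Fourier coefficients of $\chi_\xi$ and $\chi_{\xi'}$, and replace $(zw)^iw^j$ by its value at $(\xi,\xi')$. This gives

$$|A_\xi(\xi')\,B_{\xi'}(\xi\xi')|=O(\delta+\nu_\xi\nu_{\xi'}/W).\tag{3.8}$$

Let $S_\varrho(\xi)=\sum_z\chi_\xi(z)|\hat\varrho(z)|^2$, and call $\xi$ *heavy* for $\varrho$ if $S_\varrho(\xi)\ge\tau^2\nu_\xi$. Make the same definitions for $b$. We have $A_\xi(\bar\xi)=S_\varrho(\xi)+O(\nu_\xi/W)$ and $B_\xi'(1)=S_b(\xi)$. At a heavy point, the corresponding polynomial thus has maximum modulus $\Omega(\tau^2\nu_\xi)$ on the circle. By Lagrange interpolation, its modulus is $\Omega(\tau^{2m+2}\nu_\xi)$ at all but $2m$ points of any $\tau$-separated set.

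Suppose that $\varrho$ and $b$ each have $k$ heavy points that are $\tau$-separated. At most $4mk<k^2$ pairs are exceptional, so some pair makes the left side of (3.8) at least $\Omega(\tau^{4m+4}\nu_\xi\nu_{\xi'})$. For large $C_2$ this gives $\delta=\Omega(\tau^{12m+12})$, which proves the theorem.

*Step 3: the remaining case is impossible.* Otherwise, for $\varrho$ or for $b$, all heavy points are within $\tau$ of the roots of a monic polynomial of degree $4m$ whose roots lie on the circle. The other points carry spectral mass $O(\tau^2)$. Multiply the polynomial by $z-1$ and use Parseval's identity. For $Y=J$ or $Y=b$, respectively, we obtain coefficients $\alpha_0,\dots,\alpha_k$ with $\alpha_k=1$ and

$$\mathbb E\Big|\sum_{i=0}^k\alpha_iY(U+i)\Big|^2=O(\tau^2).\tag{3.9}$$

Let $J_\ell(x)$ and $b_\ell(x)$ be the averages of $\tilde J$ and $\tilde b$ over $[x,x+\ell)$. The definitions give $J_\ell(x)-b_\ell(x+m)=O(1/\ell)$, and (3.3) gives

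$$\mathbb E\,J_\ell(U)b_\ell(U+m)=\ell^{-2}\sum_{0\le i,j<\ell}D(m+j-i)=O(\zeta).$$

Hence the average of $Y$ over $[U,U+\ell)$ has mean square distance $O(\zeta+1/\ell)=O(f^2/C_1)$ from $f$. Combine this with (3.9) and a union bound. For large $C_1$, there is a window of length $\ell$ on which the average of $Y$ is within $f/4$ of $f$, and on which $|\sum_i\alpha_iY(x+i)|<\varepsilon/2$ at every point.

Since $Y\in\varepsilon\mathbb Z$, any $k$ consecutive values in this window determine the next one. There are at most $M$ such tuples. After at most $M$ terms, $Y$ is therefore periodic in the window, with period at most $M$. Its average over one period is either nonpositive or at least $\varepsilon/M=2f$. Yet that average is within $O(M/\ell)=O(f/C_1)$ of the window average, a contradiction. $\square$

## 4 Rounding modes whose biases cancel

Let $c>1$ be as in (1.1). Choose $\eta\in(0,\frac12]$ with $1+\eta<c$, taking $\eta=\frac12$ if $c>\frac32$. Choose $\theta_0\in(0,\frac14)$ with $1+\eta\le c(1-\theta_0)$. Let $K$ be a large power of two depending on $\eta$, to be fixed in Lemma 5.2. We assume that $r$ and $p$ exceed constants depending on these choices, and we put

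$$N=2^r/(2K),\qquad \rho=r^{16}/N.$$

### 4.1 Rounding to integers

By Chebyshev's estimate, there are disjoint sets $\mathcal P_1,\mathcal P_2$ of odd primes of size $O(r)$, each set having product at least $N^{14}$. Write $x=k+f$ with $k\in\mathbb Z$ and $-\eta\le f<1-\eta$. By the Chinese remainder theorem, we can choose integers $\ell_M=\ell_M(f)$ such that

$$\Big|Nf-\sum_{M\in\mathcal P_i}\frac{\ell_M}M\Big|\le N^{-14}\qquad(i=1,2).$$

Define $\phi_i(k)=\sum_{M\in\mathcal P_i}\{\ell_Mk/M\}$, where braces denote the fractional part. The *periodic rule* sends $x$ to $k\pm1$ with probability $q_\pm$, and to $k$ otherwise, where

$$q_-=\begin{cases}\dfrac{\lfloor N(\frac38-\frac f2)\rfloor+\phi_2(k)-\phi_1(k)}N,&f\le\eta,\\[1ex]0,&f>\eta,\end{cases}\qquad q_+=q_-+f+\frac{\phi_1(k)-\phi_1(k+1)}N.\tag{4.1}$$

For large $r$ these are valid probabilities. The error is at most $1+\eta$, and the bias is $O(r/N)$.

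Modulo $1$, both $\phi_i(k)$ are within $|k|N^{-14}$ of $kNf$. For $0\le k<N^9$, the numbers $q_\pm$ are therefore within $O(N^{-6})$ of multiples of $1/N$. The *implemented rule* $\operatorname{rd}$ evaluates (4.1) at $k\bmod N^9$ and uses these nearest multiples. It needs $\log_2N$ random bits.

The analysis also uses the *averaged rule*, in which each function $k\mapsto\{\ell_Mk/M\}$ is replaced by its mean. This rule is unbiased and commutes with integer translations. It returns each of $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$ with probability at least $\eta/8$.

**Remark 4.1.** For $f\le\eta$, the displacement $b$ of Section 3 involves only $\phi_1$, and the flux $J$ involves only $\phi_2$. Their periods are coprime, so they are uncorrelated at every lag, as (3.4) demands. Two candidates cannot achieve this, since $J$ is then a translate of $b$.

### 4.2 Rounding to floating-point numbers

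The spacing of $\mathcal F$ doubles at each power of two, and our mode makes this transition gradually. Measure a binade $[2^e,2^{e+1})$ in units of $2^eu_p$, so that it becomes $[1/u_p,2/u_p)$. Split $[2(1-\theta_0)/u_p,\,2/u_p)$ into $2K$ equal intervals, called zones $1,\dots,2K$. The rest of the binade is zone $0$.

For $x$ in zone $i$, the mode $R_*$ returns

$$\operatorname{rd}(x),\qquad 2\operatorname{rd}(x/2),\qquad\text{or}\qquad 1+2\operatorname{rd}\big((x-1)/2\big),$$

with respective probabilities

$$\Big(1-\frac iK,\ \frac i{2K},\ \frac i{2K}\Big)\ \text{ if } i\le K,\qquad \Big(0,\ \frac i{2K},\ 1-\frac i{2K}\Big)\ \text{ if } i\ge K.$$

We extend $R_*$ to an odd function of $x$. It uses $\log_2(2KN)=r$ random bits, and for large $p$ its outputs lie in $\mathcal F$. The error is at most $1+\eta$ units in zone $0$ and $2(1+\eta)\le3$ units elsewhere. By the choice of $\theta_0$, it is an $(r,c)$-mode.

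Zone $2K$ uses the same rule as zone $0$ of the next binade, and we merge these two zones. A sequence of additions is *local* if its starting value and summands are fixed, and all its possible arguments lie in two adjacent zones $i$ and $i+1$, where $0\le i<2K$. We analyze local sequences in the units above.

Put $h=1$ if $i<K$ and $h=2$ otherwise. In both zones, the mixture of averaged rules commutes with translation by $h$. It also has two outputs at distance $h$, each with probability at least $\eta/16$.

### 4.3 Bias after a short delay

A single rounding has bias $O(r/N)$. The following lemma shows that the bias is far smaller when viewed from a few steps earlier.

**Lemma 4.2.** *There is an integer $T=O(r^7)$ with the following property. Consider a local sequence of $T+1$ additions. Suppose that each of the $T+1$ exact partial sums is more than $3T+1$ away from $N^9\mathbb Z$ and from the boundary between the two zones. Then the mean error of the last addition is at most $\rho^\mu$ in absolute value.*

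*Proof.* Each argument is within $3T$ of the exact partial sum. At any given step, neither the zone nor the multiple of $N^9$ subtracted from $k$ on a given lattice depends on earlier errors. At a total cost of $O(TN^{-6})$, we may therefore replace each step by a fixed mixture of translates of the periodic rule.

The transition operator of step $j$, acting on bounded functions on $\mathbb R$, then has the form

$$\mathsf Q_j=\mathsf A_j+\sum_{M\in\mathcal P_1\cup\mathcal P_2}\mathsf E_{j,M}.$$

Here $\mathsf A_j$ comes from the averaged rule, and $\mathsf E_{j,M}$ from the centered fractional parts with denominator $M$. Similarly, the bias of the last step is a function $\sum_{M\in\mathcal P_1}b_M$ of the preceding sum. In the supremum norm, each $\mathsf E_{j,M}$ and $b_M$ is $O(1/N)$. We must bound $\mathsf Q_1\cdots\mathsf Q_T\sum_Mb_M$.

Expand the product from the right, stopping once $\mu-1$ factors $\mathsf E$ have been selected. The operators $\mathsf Q_j$ and $\mathsf A_j$ are contractions, so the stopped terms total

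$$O\big(T^{\mu-1}(r/N)^\mu\big)\le\rho^\mu/2.$$

There remain $r^{O(1)}$ terms, each with at most $\mu-2\le2$ factors $\mathsf E$. Each contains a string of at least $(T-2)/3$ consecutive factors $\mathsf A_j$, applied to a function $\varphi$ that either equals $b_M$ or begins with a factor $\mathsf E$. This function has an even period of size $O(r^3)$.

Let $\Pi_a$ denote averaging over translations by multiples of $a$. We claim that $\Pi_h\varphi=0$. If $a$ is even and not divisible by $M$, these translations preserve $f$ on each of the three lattices and move $k$ through all residues modulo $M$. Hence

$$\Pi_ab_M=0,\qquad \Pi_a\mathsf E_{j,M}\psi=0\quad\text{for every $a$-periodic }\psi.\tag{4.2}$$

Since $\Pi_h=\Pi_h\Pi_a$, this proves the claim for $\varphi=b_M$, which is the only case when $\mu=2$. Let $\mu=4$, so that the first case of (4.1) always applies, and let $\varphi=\mathsf E_{j,M'}\psi$.

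- Suppose that $M'\in\mathcal P_1$, and let $s$ be the corresponding centered fractional part. In the coordinate $k$ of each lattice, the contribution to $\varphi$ is a multiple of
$$s(k+1)\big(\psi(k+1)-\psi(k)\big)-s(k)\big(\psi(k)-\psi(k-1)\big).$$
Its average over $k$ is zero. The spacing of every lattice in use is a multiple of $h$, so $\Pi_h\varphi=0$.
- Suppose that $M'\in\mathcal P_2$. Then $M'$ differs from the prime $M$ of the final function $b_M$. There is at most one other factor $\mathsf E$, so either $M'$ or $M$ occurs only once in $\varphi$. Let $a$ be twice the product of the other primes that occur. If $M'$ occurs once, use the second identity in (4.2). If $M$ occurs once, commute $\Pi_a$ past all the operators and use the first.

This proves the claim. Consequently $\varphi=\sum_{z\ne1}\varphi_z$, where $z$ runs over $O(r^3)$ roots of unity of order $O(r^3)$, with $\varphi_z(x+h)=z\varphi_z(x)$ and $\|\varphi_z\|\le\|\varphi\|$. Each $\mathsf A_j$ preserves this functional equation. Because of its two outputs at distance $h$, it multiplies the norm of such a function by at most

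$$1-\frac\eta{16}\big(2-|1+z|\big)=1-\Omega(r^{-6}).$$

If $T$ is a sufficiently large multiple of $r^7$, the remaining terms total at most $N^{-6}$. $\square$

## 5 Error analysis of algorithms with $R_*$

### 5.1 Recursive summation

The data may keep the exact sum at a point excluded by Lemma 4.2. We need to show that the computed sum is rarely near such a point. For martingales, estimates of this kind are proved in [1]. Our version allows an additional drift on the exceptional set. We write $\mathbb E_k$ for conditional expectation given the first $k$ steps.

**Lemma 5.1.** *Let $Y_0,\dots,Y_t$ be an adapted process on a finite probability space, with $Y_0$ constant and increments $\Delta_k=Y_k-Y_{k-1}$. Suppose that*

$$|\Delta_k|\le C_0,\qquad \tfrac9{10}v_k\le\mathbb E_{k-1}\Delta_k^2\le v_k,\qquad |\mathbb E_{k-1}\Delta_k|\le C_0t^{-1/2}+\alpha\mathbf 1_{\{Y_{k-1}\in B_k\}}.$$

*Here $v_k\ge1/C_0$ and $B_k$ are deterministic, and each $B_k$ is covered by $I$ unit intervals. If $\alpha It^{1/8}$ is sufficiently small in terms of $C_0$, then $\mathbb E(Y_t-Y_0)^2\le Ct$, where $C$ depends only on $C_0$.*

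*Proof.* Let $w(\tau,x)=\tau^{-3/8}(1+x^2/(16\tau))^{-8}$ and $z=x^2/(16\tau+x^2)$. For $\frac9{10}\le\sigma\le1$, differentiation gives

$$\frac\tau w\Big(\frac\sigma2w_{xx}-w_\tau\Big)=\frac38-8z+\sigma\Big(-\frac12+\frac{19}2z-9z^2\Big)\le\frac38+\sigma\Big(-\frac12+\frac32z-9z^2\Big)\le-\frac3{160}.$$

Also, $|\partial_\tau^i\partial_x^jw|=O(\tau^{-i-j/2}w)$ for $i+j\le3$.

Fix $k$ and $x$, and put $\tau_j=\tau_*+v_{j+1}+\dots+v_k$. Expand $w(\tau_j,Y_j-x)$ about $(\tau_{j-1},Y_{j-1}-x)$, to first order in time and second order in space. The remainder is $O(\tau_{j-1}^{-3/2}w)$, and the negative term above absorbs it when $\tau_*$ is a large constant. Therefore

$$\mathbb E_{j-1}w(\tau_j,Y_j-x)\le w(\tau_{j-1},Y_{j-1}-x)+C(k-j+1)^{-7/8}\,|\mathbb E_{j-1}\Delta_j|.$$

Let $\pi_k=\sup_x\mathbb P(|Y_k-x|\le1)$. Taking expectations and summing over $j$ gives

$$\pi_k\le C(k+1)^{-3/8}+C\sum_{j=1}^k\big(t^{-1/2}+\alpha I\pi_{j-1}\big)(k-j+1)^{-7/8}.$$

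We have $\sum_jj^{-3/8}(k-j+1)^{-7/8}=O(k^{-1/4})$. Thus $\pi_*=\max_k(k+1)^{3/8}\pi_k$ satisfies $\pi_*\le C+C\alpha It^{1/8}\pi_*$, and so $\pi_*=O(1)$.

The number $\Lambda$ of indices with $Y_{k-1}\in B_k$ therefore has mean $O(It^{5/8})$. The same argument bounds the conditional mean of the number of such indices from any time onward. Expanding $\Lambda^2$ and conditioning at the earlier index gives $\mathbb E\Lambda^2=O(I^2t^{5/4})$.

Finally, $Y_t-Y_0$ is the sum of a martingale with second moment $O(t)$ and a drift of modulus at most $C_0\sqrt t+\alpha\Lambda$. Since $\alpha^2\mathbb E\Lambda^2=O(t)$, the result follows. $\square$

We combine the last two lemmas to bound the error of a local sequence.

**Lemma 5.2.** *For a suitable constant $K$, the error $Z_t$ of any local sequence of $t\le\rho^{-2\mu}$ additions satisfies $\mathbb EZ_t^2=O(t)$.*

*Proof.* Let $\beta_k=\mathbb E_{k-1}(Z_k-Z_{k-1})=O(r/N)$, with $\beta_k=0$ for $k>t$. Define

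$$Y_k=Z_k+\sum_{j=1}^T\mathbb E_k\beta_{k+j}.$$

Then $|Y_k-Z_k|\le\rho$ and $\mathbb E_k(Y_{k+1}-Y_k)=\mathbb E_k\beta_{k+T+1}$. By Lemma 4.2,

$$|\mathbb E_k(Y_{k+1}-Y_k)|\le\rho^\mu+O(r/N)\,\mathbf 1_{\{Z_k\in B_k\}},\tag{5.1}$$

where $B_k$ is the deterministic set of values of $Z_k$ for which the distance hypothesis fails. Since $|Z_k|\le3t\le3N^8$, each of the next $T+1$ steps can come near only $O(1)$ excluded points. Thus $B_k$ is covered by $O(T^2)$ unit intervals.

We next estimate the second moments. Let $V(x)$ be the mean square error of the mixture of averaged rules in zone $i$. It has period $h$ and is bounded below by a positive constant depending only on $\eta$. In either zone, the mean square error of $R_*$ at $x$ is $V(x)+O(1/K)+o(1)$. In this estimate and the next two, the implied constants are absolute, and $o(1)$ refers to $r\to\infty$ with $K$ fixed.

Let $k\ge2$, so that $\widehat s_{k-1}$ is an integer. If $h=1$, then $V(\widehat s_{k-1}+a_k)$ is deterministic. If $h=2$, it depends only on the parity of $\widehat s_{k-1}$. Given the first $k-2$ steps, that integer is even with probability $i/(2K)$ or $(i+1)/(2K)$. In both cases

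$$\mathbb E_{k-2}(Z_k-Z_{k-1})^2=V_k+O(1/K)+o(1),$$

where $V_k$ is deterministic and has the same lower bound as $V$. Products of distinct increments have conditional mean $O(r/N)$, so

$$\mathbb E_k(Y_{k+K}-Y_k)^2=\sum_{j=k+2}^{k+K}V_j+O(1)+o(1).$$

Take $K$ large, and then $r$ large. The sampled process $Y_0,Y_K,Y_{2K},\dots$ satisfies the second-moment hypothesis of Lemma 5.1. It satisfies the drift hypothesis by (5.1) and $\rho^\mu\le t^{-1/2}$, once we unite the sets $B_k$ in each block and enlarge them by $O(K)$. The parameters are $\alpha=O(r/N)$ and $I=O(r^{14})$, so

$$\alpha It^{1/8}=O\big(r^{15}/(N\rho)\big)=O(1/r).$$

Lemma 5.1 applies. The final incomplete block adds $O(1)$ to the error. $\square$

It remains to split an arbitrary summation into local sequences. Changes of scale can be charged to $\|a\|_1$.

**Theorem 5.3.** *Let $c$ and $\mu$ be as in (1.1). For all $p$ and $r$ there is an $(r,c)$-mode such that, whenever $nu_p\le1$ and $a\in\mathcal F^{n+1}$,*

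$$\big(\mathbb E|\widehat y-y|^2\big)^{1/2}\le C\big(\sqrt n\,u_p+r^{64}nu_{p+\mu r}\big)\|a\|_1,$$

*where $C$ depends only on $c$. For $c=1$, the factor $r^{64}$ can be omitted.*

*Proof.* Every argument and computed sum has modulus at most $(1+2u_p)^n\|a\|_1\le8\|a\|_1$.

For $c=1$, use $\mathrm{SR}_{p,r}$ and split the error into a martingale and a bias, as in [4]. Their increments are $O(u_p\|a\|_1)$ and $O(u_{p+r}\|a\|_1)$, which gives the bound. For $c>1$ with $r$ or $p$ below the constants required in Section 4, round to nearest suffices if $C$ is large. In all other cases use $R_*$.

Let $\theta=\theta_0/(16K)$. For $S>0$, the interval $[(1-2\theta)S,(1+2\theta)S]$ meets at most two zones. Put

$$n_0=\min\big\{\lceil\theta n/8\rceil,\ \lfloor\rho^{-2\mu}\rfloor\big\},$$

so that $4n_0u_p\le\theta$ for large $p$.

Divide the computation into stages. Stage $j$ starts from the current computed sum $S_j$. It consists of a *run*, followed by one extra addition if any remain. The run is the longest sequence of at most $n_0$ additions whose summands have absolute values totaling at most $\theta|S_j|$. By induction, its arguments stay within $2\theta|S_j|$ of $S_j$. Given the past, the run is therefore local, up to a change of sign. By Lemma 5.2, its error $e_j$ has conditional second moment $O(n_0u_p^2S_j^2)$. If $S_j=0$, then $e_j=0$.

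At most $n/n_0$ runs have full length. In every other stage except possibly the last, the absolute values of the summands total more than $\theta|S_j|$. Hence, for every outcome,

$$\sum_j|S_j|\le\Sigma:=\big(\theta^{-1}+8(n/n_0+1)\big)\|a\|_1=O(n\|a\|_1/n_0).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\Big(\sum_je_j\Big)^2\le\Sigma\;\mathbb E\sum_{j:\,S_j\ne0}\frac{e_j^2}{|S_j|}=O(n_0u_p^2\Sigma^2).$$

The extra additions contribute $O(u_p\Sigma)$ in total. The root mean square error is thus $O(u_p\|a\|_1\,n/\sqrt{n_0})$, and $n/\sqrt{n_0}=O(\sqrt n+n\rho^\mu)$. $\square$

### 5.2 Inner products

The same modes give a probabilistic bound of the form considered in [4].

**Corollary 5.4.** *Let $y=\sum_{i=1}^na_ib_i\ne0$ with $nu_p\le1$, and let $\kappa=\sum_i|a_ib_i|/|y|$. If all products and additions use the mode of Theorem 5.3, then for $0<\lambda<1$,*

$$\frac{|\widehat y-y|}{|y|}=O\Big(\frac{\kappa}{\sqrt\lambda}\big(\sqrt n\,u_p+r^{64}nu_{p+\mu r}\big)\Big)$$

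*with probability at least $1-\lambda$.*

*Proof.* Rounding the products changes the sum by at most $cu_p\sum_i|a_ib_i|$. The rounded products are independent of the bits used for the additions. Condition on them and apply Theorem 5.3, and then bound the tail by the second moment. $\square$

## 6 Bound analysis

Fix $c\ge1$ and a sufficiently large constant $A$. For $p\ge4\log_2n$, let $r_*$ be the least $r$ for which some $(r,c)$-mode satisfies $\mathcal E_n(R)\le A\sqrt n\,u_p$.

For $c$ as in (1.1), Theorem 3.3 requires $r^82^{\mu r}=\Omega(\sqrt n)$. Theorem 5.3 shows that $r^{-64}2^{\mu r}\ge\sqrt n$ is sufficient. Together with Theorem 3.4, this gives the following values as $n\to\infty$.

| Bound on one relative error | Bias term, up to powers of $r$ | $r_*$ |
|---|---|---|
| $u_p$ | $nu_{p+r}$ | $\frac12\log_2n+O(1)$ |
| $cu_p$, $1<c<\frac32$ | $nu_{p+2r}$ | $\frac14\log_2n+O(\log\log n)$ |
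| $cu_p$, $\frac32<c<2$ | $nu_{p+4r}$ | $\frac18\log_2n+O(\log\log n)$ |
| $cu_p$, any fixed $c\ge1$ | $nu_{p+\Theta(r)}$ | $\Theta(\log n)$ |

**Remark 6.1.** The sums in Section 3 have condition number $1+O(1/n)$, so the lower bounds also apply to the relative error. They do not cover schemes that keep additional state, such as compensated summation or a dither that depends on the step number.

**Remark 6.2.** The mode $R_*$ can change an argument that is already representable. The constants and powers of $r$ have not been optimized, and Theorem 5.3 does not establish an advantage at the values of $r$ used in current hardware.

## 7 Conclusions

For recursive summation with $p\ge4\log_2n$, no faithful memoryless mode improves on the rule $r\approx\frac12\log_2n$ by more than a constant number of bits. Any fixed relaxation of the error bound $u_p$ at least halves the requirement asymptotically, and a bound between $\frac32u_p$ and $2u_p$ divides it by four. The saving comes from randomness already present in the running sum. The lower bounds show that these two factors are optimal in their ranges of $c$, and that no constant relaxation removes the logarithm.

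We have not determined the leading constant for $c=\frac32$ or for $c\ge2$. It also remains open whether the lower bounds for $c>1$ hold throughout the range $nu_p\le1$.

## References

1. S. N. Armstrong and O. Zeitouni, *Local asymptotics for controlled martingales*, Ann. Appl. Probab. 26 (2016), 1467–1494.
2. B. E. Bayer, *An optimum method for two-level rendition of continuous-tone pictures*, Proc. IEEE Int. Conf. on Communications, 1973.
3. M. P. Connolly, N. J. Higham, and T. Mary, *Stochastic rounding and its probabilistic backward error analysis*, SIAM J. Sci. Comput. 43 (2021), A566–A585.
4. E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis, *Probabilistic error analysis of limited-precision stochastic rounding*, SIAM J. Sci. Comput. 47 (2025), B1227–B1249; arXiv:2408.03069.
5. E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis, *Probabilistic error analysis of limited-precision stochastic rounding: Horner's algorithm and pairwise summation*, arXiv:2603.24161, 2026.
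6. E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis, *What is new in stochastic rounding: a survey on theory, hardware, and applications*, arXiv:2603.06060, 2026.
7. A. Fitzgibbon and S. Felix, *On stochastic rounding with few random bits*, Proc. 32nd IEEE Symp. on Computer Arithmetic, 2025, 133–140.
8. M. I. Gordin, *The central limit theorem for stationary processes*, Dokl. Akad. Nauk SSSR 188 (1969), 739–741.
9. G. P. Harmer and D. Abbott, *Losing strategies can win by Parrondo's paradox*, Nature 402 (1999), 864.
10. I. C. F. Ipsen and H. Zhou, *Probabilistic error analysis for inner products*, SIAM J. Matrix Anal. Appl. 41 (2020), 1726–1741.
11. E. S. Key, M. Klosek, and D. Abbott, *On Parrondo's paradox: how to construct unfair games by composing fair games*, arXiv:math/0206151, 2002.
12. S. C. Khilar, *Low-discrepancy dither for quantized recurrent state caches*, arXiv:2609.39185, 2026.
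13. D. S. Parker, *Monte Carlo arithmetic: exploiting randomness in floating-point arithmetic*, technical report, University of California, Los Angeles, 1997.
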